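\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Post-Selection Inference from a Single Regression Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst regresses a response on a prespecified covariate of interest and on $k$ controls, picked from $d$ candidates in an unknown, data-dependent way. The standard interval that survives every such choice requires a maximum over all submodels, and it charges each model for the worst collinearity in the design. Kuchibhotla, Brown, Buja and Cai asked for the right model-dependent replacement and for a way to compute it. We give one in closed form. The selected controls are entered one at a time, and the half-width is read off a least concave majorant built from the resulting table of $k+1$ regressions.

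For fixed covariates and Gaussian errors with known covariance, the interval is valid for every design and sample size. Its width is sharp for every nonsingular table: there is a design on which every valid procedure needs this width, on average over a family of models sharing that table. This holds up to a factor $1+o(1)$ if $k=o(d)$, and up to a constant if $k\le d/4$. The interval is thus asymptotically uniformly shortest among rules that use only the table. If the errors are homoscedastic and the normalized selected columns have smallest Gram eigenvalue bounded below, a suitable ordering brings it within $O(\log^2d)$ of the interval one would use had the selected controls been the only candidates. A sandwich version is asymptotically valid under arbitrary misspecification for independent sub-Gaussian observations with nondegenerate scores, when $d\to\infty$ and $k\log(nd)\log^4n=o(n)$.
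\end{abstract}

\section{Introduction}
Consider a covariate of interest, labelled $0$, and candidate controls labelled $1,\ldots,d$. For $M\subseteq\{1,\ldots,d\}$, let $\hat\theta_M$ be the least squares coefficient of covariate $0$ in the regression on the covariates $\{0\}\cup M$. Write $\theta_M$ for its target and $\sigma_M$ for its standard error. An interval for $\theta_{\hat M}$ is valid for every data-dependent choice $\hat M$ exactly when the intervals for all $M$ cover simultaneously. \citet{Berk13} achieve this with $\hat\theta_M\pm K\sigma_M$, where the post-selection inference (PoSI) constant $K$ is a quantile of $\max_M|\hat\theta_M-\theta_M|/\sigma_M$.

\citet{KBBC19} identify two drawbacks of this approach. The first is statistical. A single collinear covariate can push $K$ to order $\sqrt d$, and every model then pays this price. They propose model-dependent multipliers $K_M$, give three constructions, and leave open what an optimal one would be. The second drawback is computational, since the PoSI constant and all three proposals require a search over all models. They also observe that no choice of $(K_M)$ can improve on $K$ for every model, so it is not obvious what ``optimal'' should mean.

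We address both drawbacks by letting the interval depend only on the regression that is reported. Order the selected controls in any way, to get a \emph{path}
\[
\emptyset=A_0\subset A_1\subset\cdots\subset A_k=M,\qquad |A_s|=s.
\]
The \emph{table} of the path consists of the estimates $\hat\theta_{A_0},\ldots,\hat\theta_{A_k}$ and their covariance matrix $\Omega$. With homoscedastic errors, $\Omega$ is determined by the $k+1$ standard errors, so this is the familiar display in which each column adds a control. The recipe in that case is as follows. Take chi-square critical values $h_s$, roughly $2s\log(d/s)$, and plot the origin together with the points $(h_s,\sigma_{A_s}^2)$. Draw their least concave majorant and report $\hat\theta_M\pm W$, where
\begin{equation}\label{eq:intro}
W=\sum_{\text{segments of the majorant}}\sqrt{\text{rise}\times\text{run}}.
\end{equation}
The unselected covariates enter only through their number $d$. We prove four results, the first three for fixed covariates and Gaussian errors with known covariance.
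\begin{enumerate}
\item The intervals cover simultaneously over all models and all orderings, for every design (Theorem~\ref{thm:valid}).
\item For every nonsingular table, $W$ is the worst-case price of selection among designs that produce this table. The constant is sharp when $k=o(d)$, and the order is sharp when $k\le d/4$ (Theorem~\ref{thm:opt}). So among rules that use only the table, one is asymptotically shortest at all such tables at once.
\item Suppose the errors are homoscedastic and the controls are suitably ordered. A rule that sees the whole selected regression can gain at most about the square root of a condition number, for $k\le d/4$ (Theorem~\ref{thm:gram}). Moreover, $W/\sigma_M$ is at most a constant times the PoSI constant of the selected controls alone, times $\log^2(2d)$, times a collinearity index of the selected model (Theorem~\ref{thm:oracle}).
\item A sandwich version is asymptotically valid for independent sub-Gaussian observations with nondegenerate scores, without any linear model, when $d\to\infty$ and $k\log(nd)\log^4n=o(n)$ (Theorem~\ref{thm:random}).
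\end{enumerate}

\paragraph{Why can one table be enough?} Selection is expensive when there are many models whose estimation errors differ substantially. If the first few controls on a path already account for most of the final variance, then the final error is close to the error in a small model, and there are few small models. Variance that appears at step $s$ therefore needs protection against only about $\binom ds$ possibilities. This is a form of chaining \citep{Dudley67}. Formula~\eqref{eq:intro} is the exact value of the resulting bound. The main point is the converse: whatever the table, $d$ covariates suffice to make the bound tight.

\paragraph{Earlier work.} There are several ways to avoid the search over models. Scheff\'e's constant and counting bounds \citep{Berk13,BPS20} ignore the geometry of the design. \citet{BBN18} bound the PoSI constant through the restricted isometry constant of the whole design, and show that their rate is the worst-case one over a wide range of parameters. This gives one multiplier for all models. \citet{KBBCGZ20} construct simultaneous regions in polynomial time from the largest coordinates of the score and of the error in the Gram matrix. Their regions are not rectangles and are assessed by volume. We are not aware of an earlier model-dependent interval with a matching lower bound at every table. The concave majorant formula itself is known from the theory of spin glasses; see Section~\ref{sec:det}.

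\paragraph{Organization of the paper.} Section~\ref{sec:det} proves the deterministic inequality behind~\eqref{eq:intro}. Section~\ref{sec:inf} turns it into confidence intervals. Section~\ref{sec:opt} states the optimality results and explains how to order the controls. Section~\ref{sec:random} treats random covariates, and Section~\ref{sec:summary} concludes. The longer proofs are in the appendices.

\paragraph{Notation.} Vectors in $\R^{k+1}$ are indexed by $0,\ldots,k$. The standard basis is $\e_0,\ldots,\e_k$, and $\R_s:=\mathrm{span}(\e_0,\ldots,\e_s)$. We write $\|x\|$ for the Euclidean norm and $\|x\|_\Omega:=(x^\top\Omega x)^{1/2}$. A subscript $A\subseteq\{1,\ldots,d\}$ on a design, covariate vector or Gram matrix selects the coordinates $\{0\}\cup A$. Throughout, $\alpha\in(0,1/2]$ is fixed, $z$ is the upper $\alpha/2$ quantile of $N(0,1)$, and $c_\alpha,C_\alpha$ are positive constants that depend only on $\alpha$.

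\section{Main Deterministic Inequality}\label{sec:det}
Let $\Omega$ be a positive semi-definite matrix of order $k+1$ and put $\sigma^2:=\Omega_{kk}$. Choose vectors $\ell_0,\ldots,\ell_k$ with Gram matrix $\Omega$, and let $P_s$ be the projection on $\mathrm{span}(\ell_0,\ldots,\ell_s)$, with $P_{-1}:=0$. Define
\[
v_s:=\|P_s\ell_k\|^2.
\]
This is the part of the variance of the last estimate that is linearly explained by estimates $0,\ldots,s$. It is nondecreasing in $s$, and $v_k=\sigma^2$. If $\Omega$ is nonsingular and $(a_0,\ldots,a_k)$ is the last row of its lower triangular Cholesky factor, then $v_s=a_0^2+\cdots+a_s^2$.

Fix $0<h_0<\cdots<h_k$ and set $h_{-1}=v_{-1}=0$. Let $\bar v_s$ be the value at $h_s$ of the least concave majorant of the points $(h_s,v_s)$, $-1\le s\le k$. Define
\begin{equation}\label{eq:W}
W_h(\Omega):=\sum_{s=0}^k\sqrt{(\bar v_s-\bar v_{s-1})(h_s-h_{s-1})}.
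\end{equation}
A \emph{decomposition} is a sequence $x^{(0)},\ldots,x^{(k)}$ with $x^{(s)}\in\R_s$ and $\sum_sx^{(s)}=\e_k$.

\begin{thm}[Deterministic inequality]\label{thm:det}
Suppose $\xi\in\R^{k+1}$ satisfies
\begin{equation}\label{eq:prefix}
|x^\top\xi|\le\sqrt{h_s}\,\|x\|_\Omega\quad\text{for all }0\le s\le k\text{ and }x\in\R_s.
\end{equation}
Then $|\xi_k|\le W_h(\Omega)$, with equality for some such $\xi$. Furthermore,
\begin{equation}\label{eq:dual}
W_h(\Omega)=\min_{\text{decompositions}}\ \sum_{s=0}^k\sqrt{h_s}\,\|x^{(s)}\|_\Omega.
\end{equation}
\end{thm}
\begin{proof}
Under~\eqref{eq:prefix}, $|\xi_k|$ is at most the cost $\sum_s\sqrt{h_s}\|x^{(s)}\|_\Omega$ of any decomposition. It is therefore enough to find one $\xi$ satisfying~\eqref{eq:prefix} with $\xi_k=W_h(\Omega)$, and one decomposition of cost $W_h(\Omega)$.

Let $-1=s_0<s_1<\cdots<s_q=k$ index the vertices of the majorant. Let $c_1^2>\cdots>c_q^2$ be its slopes, with $c_b\ge0$ and $c_{q+1}:=0$. Put $\Pi_b:=P_{s_b}-P_{s_{b-1}}$ and $H_b:=h_{s_b}-h_{s_{b-1}}$. Then $\|\Pi_b\ell_k\|^2=c_b^2H_b$ and $W_h(\Omega)=\sum_bc_bH_b$. Define
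\[
\zeta:=\sum_{b:\,c_b>0}\Pi_b\ell_k/c_b.
\]
If $s_{b-1}<s\le s_b$ and $c_b>0$, then
\[
\|P_s\zeta\|^2=h_{s_{b-1}}+(v_s-v_{s_{b-1}})/c_b^2\le h_s,
\]
because $(h_s,v_s)$ lies on or below the majorant. Equality holds at $s=s_b$. If $c_b=0$, then $\|P_s\zeta\|^2=h_{s_{b-1}}\le h_s$. Hence $\xi_s:=\langle\ell_s,\zeta\rangle$ satisfies~\eqref{eq:prefix}, and $\xi_k=\sum_bc_bH_b$.

Next, $\ell_k=\sum_b(c_b-c_{b+1})P_{s_b}\zeta$. Write the $b$-th summand as $\sum_ix_i^{(s_b)}\ell_i$ with $x^{(s_b)}\in\R_{s_b}$, and set the remaining $x^{(s)}$ to zero. The vector $\e_k-\sum_sx^{(s)}$ lies in the null space of $\Omega$, so it can be added to $x^{(k)}$ at no cost. The resulting decomposition costs $\sum_b(c_b-c_{b+1})h_{s_b}=\sum_bc_bH_b$.
\end{proof}

Maximizing a linear function under nested quadratic constraints is also the problem that gives the ground state energy of the generalized random energy model, where the solution by a concave hull is classical \citep{Derrida85,BK04}. That model has a fresh Gaussian variable at every node of a tree. A regression with $d$ controls has only $d+1$ Gaussian scores, so it is not clear in advance that the same value can be reached. The next lemma is what makes this possible. It is a finite-dimensional case of an interpolation theorem of \citet{Lance69}, and we include a proof.

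\begin{lem}\label{lem:tri}
Let $a,b\in\R^k$ satisfy $\sum_{i\ge s}b_i^2\le\sum_{i\ge s}a_i^2$ for $1\le s\le k$. Then $b=C^\top a$ for a lower triangular matrix $C$ with $\|C\|_{op}\le1$.
\end{lem}
\begin{proof}
Let $\pi_{is}$ be the length of the intersection of $[\sum_{j>i}a_j^2,\sum_{j\ge i}a_j^2]$ and $[\sum_{j>s}b_j^2,\sum_{j\ge s}b_j^2]$. The hypothesis gives $\pi_{is}=0$ for $i<s$ and $\sum_i\pi_{is}=b_s^2$. Also $\sum_s\pi_{is}\le a_i^2$. Set $C_{is}:=\pi_{is}/(a_ib_s)$ if $\pi_{is}>0$, and $C_{is}:=0$ otherwise. Then $C^\top a=b$. By the Cauchy--Schwarz inequality, with sums over the pairs having $\pi_{is}>0$,
\[
|x^\top Cy|^2\le\Big(\sum\pi_{is}x_i^2/a_i^2\Big)\Big(\sum\pi_{is}y_s^2/b_s^2\Big)\le\|x\|^2\|y\|^2.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:bound}
Let $y_1\ge\cdots\ge y_k\ge y_{k+1}=0$, and suppose $\sigma^2-v_{s-1}\le\sum_{i\ge s}y_i^2$ for $1\le s\le k$. Then
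\[
W_h(\Omega)\le\sigma\sqrt{h_0}+\sum_{s=1}^k(y_s-y_{s+1})\sqrt{sh_s}.
\]
\end{cor}
\begin{proof}
Put $a_s:=\|(P_s-P_{s-1})\ell_k\|$ and $t_s:=\|(P_s-P_{s-1})\zeta\|$, with $\zeta$ as above. Then $W_h(\Omega)\le\sum_{s=0}^ka_st_s$ and $a_0t_0\le\sigma\sqrt{h_0}$. Lemma~\ref{lem:tri} gives $(a_1,\ldots,a_k)^\top=C^\top y$, so the remaining terms add up to $y^\top Ct$, where $t=(t_1,\ldots,t_k)^\top$. Since $C$ is a lower triangular contraction, the first $s$ coordinates of $Ct$ have norm at most $\sqrt{h_s}$. Their sum is at most $\sqrt{sh_s}$, and summation by parts finishes the proof.
\end{proof}

\section{Inference under Variable Selection}\label{sec:inf}
In this section and the next, $X\in\R^{n\times(d+1)}$ is fixed and
\begin{equation}\label{eq:model}
Y=\mu+\varepsilon,\qquad\varepsilon\sim N(0,\Lambda),
\end{equation}
where $\mu\in\R^n$ is arbitrary and $\Lambda$ is known and positive definite. We consider every $A$ for which $X_A$ has full column rank, and $d$ may exceed $n$. Put $\ell_A:=X_A(X_A^\top X_A)^{-1}\e_0$, so that $\hat\theta_A=\ell_A^\top Y$ and $\theta_A:=\ell_A^\top\mu$. The table of a path has covariance $\Omega_{st}=\ell_{A_s}^\top\Lambda\ell_{A_t}$.

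We call the errors \emph{homoscedastic} if $\Lambda=I_n$, which covers any known multiple of $I_n$ after rescaling. In that case $\Omega_{st}=\sigma_{A_s}^2$ for $s\le t$, because $X_{A_s}^\top\ell_{A_t}=\e_0$. Hence $v_s=\sigma_{A_s}^2$, and~\eqref{eq:W} reduces to~\eqref{eq:intro}.

From now on $h_s$ is the upper $p_s$ quantile of $\chi^2_{s+1}$, where
\begin{equation}\label{eq:levels}
p_0:=\alpha-\frac{\alpha}{2+\log d},\qquad p_s:=\frac{\alpha}{2+\log d}\Big(\frac{s}{2ed}\Big)^s\quad(1\le s\le d).
\end{equation}
The $p_s$ decrease, so the $h_s$ increase. We write $W$ for $W_h$.

\begin{thm}[Validity]\label{thm:valid}
Under~\eqref{eq:model}, for every $n$, $d$, $X$ and $\mu$, the following holds with probability at least $1-\alpha$. For every model $M$ and every path ending in $M$, with table covariance $\Omega$,
\[
|\hat\theta_M-\theta_M|\le W(\Omega).
\]
\end{thm}
\begin{proof}
Let $Q_A$ be the supremum of $(u^\top\varepsilon)^2/u^\top\Lambda u$ over nonzero $u$ in the column space of $X_A$. It has the $\chi^2_{|A|+1}$ distribution. Since $\binom ds\le(ed/s)^s$, we have $\sum_s\binom dsp_s\le\alpha$. So with probability at least $1-\alpha$, $Q_A\le h_{|A|}$ for all $A$. On this event, take any path and let $\xi_s:=\ell_{A_s}^\top\varepsilon$. For $x\in\R_s$, the vector $\sum_ix_i\ell_{A_i}$ lies in the column space of $X_{A_s}$. Hence~\eqref{eq:prefix} holds, and Theorem~\ref{thm:det} applies.
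\end{proof}

The event in this proof is a standard one in model selection theory \citep{BM01}. It does not involve the ordering, so the analyst may try many orderings and keep the shortest interval. Given $\Omega$ and the critical values, computing $W$ takes $O(k^3)$ operations. In the homoscedastic case it takes one pass through the standard errors.

\paragraph{When the covariate of interest is also selected.} Apply Theorem~\ref{thm:valid} at level $\alpha/(d+1)$, with each covariate in turn playing the role of covariate $0$. The resulting intervals cover all coefficients in all models simultaneously. The largest multiplier within a model is then a valid $K_M$ in the sense of \citet[Section 4.3]{KBBC19}. The optimality results below concern a prespecified covariate.

\paragraph{A design with one collinear covariate.} The following example is of the type studied by \citet[Section 6.2]{Berk13} and \citet{KBBC19}. The errors are homoscedastic and the controls are orthonormal. The unit column $X_0$ has inner product $c=(2d)^{-1/2}$ with each control. The residual $X_0-c\sum_{j\in M}X_j$ has norm at most one, and its largest inner product with $\varepsilon$ over $M$ has mean $cd/\sqrt{2\pi}$. So the PoSI constant is of order $\sqrt d$.

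Centering the largest $t$-statistic of each model at its median, which is the first proposal of \citet{KBBC19}, does not change this order. These medians are at most $\sqrt{2\log(4d+4)}$, so every model still receives a multiplier of order $\sqrt d$.

In contrast, here $v_s=1/(1-sc^2)$ has increments at most $2/d$, and Corollary~\ref{cor:bound} gives
\[
W/\sigma_M\le\sqrt{h_0}+\sqrt{2kh_k/d}.
\]
This tends to the unadjusted value $z$ whenever $k^2\log d=o(d)$. In the version for all coefficients, a model that omits $X_0$ has constant standard errors along every path, and its multipliers are $(1+o(1))\sqrt{2\log d}$.

\section{Optimality of the Intervals}\label{sec:opt}
Let $\cP$ be a family of models in a design. A \emph{valid procedure} is a collection of intervals $I_M(Y)$, $M\in\cP$, that cover all the $\theta_M$ simultaneously with probability at least $1-\alpha$ for every $\mu$. The intervals may use the whole design and all the data. They need not be centered at $\hat\theta_M$, and their lengths may be random. We measure a procedure by
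\[
\cL:=\sup_{Y}\ \frac1{|\cP|}\sum_{M\in\cP}\frac{\mathrm{length}(I_M(Y))}{2}.
\]
For intervals $\hat\theta_M\pm K_M\sigma_M$ with nonrandom $K_M$, this is the average of $K_M\sigma_M$.

Call a number $\gamma=\gamma(\alpha,d,k)\in(0,1]$ a \emph{sharp factor} if $\gamma\ge c_\alpha$ whenever $1\le k\le d/4$, and $\gamma\to1$ whenever $d/k\to\infty$. A sharp factor does not depend on the table or on the design.

\subsection{A Matching Lower Bound for Every Nonsingular Table}
\begin{thm}[Optimality]\label{thm:opt}
There is a sharp factor $\gamma$ with the following property. Let $1\le k\le d/4$, and let $\Omega$ be any positive definite matrix of order $k+1$. Then there exist a design with $d$ controls, a diagonal $\Lambda$, and a family $\cP$ of models, each having a path with table covariance $\Omega$, such that every valid procedure satisfies
\[
\cL\ge\gamma\,W(\Omega).
\]
If $\Omega_{st}=\Omega_{ss}$ for all $s\le t$, the errors can be taken to be homoscedastic.
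\end{thm}
The proof is in Appendix~\ref{app:opt}. Each selected control is given many interchangeable versions, which differ by independent noise. Lemma~\ref{lem:tri} arranges the collinearity so that the noise of the $s$-th control contributes to the final estimate the variance prescribed by the majorant, while the table still displays $\Omega$.

A \emph{table rule} produces an interval from $d$, $\alpha$ and the table alone. Call it valid if its intervals cover simultaneously over all paths, with probability at least $1-\alpha$, in every instance of~\eqref{eq:model}. Applying such a rule to the design of Theorem~\ref{thm:opt} gives the following.

\begin{cor}\label{cor:uniform}
Let $1\le k\le d/4$. For every valid table rule and every positive definite $\Omega$, the supremum of the half-length over the values of the estimates is at least $\gamma W(\Omega)$. In particular, every valid rule $\hat\theta_M\pm w(\Omega)$ has $w(\Omega)\ge\gamma W(\Omega)$ for all such $\Omega$. For tables of the homoscedastic form, it is enough that the rule be valid under homoscedastic errors.
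\end{cor}

This does not conflict with the impossibility of uniform improvement noted by \citet{KBBC19}. A rule that knows the design can favor one model at the expense of others. A table rule must treat all models with the same table alike.

\paragraph{Why the table?} Rescale a control, or add to it a linear combination of the controls entered earlier. This changes none of the nested column spaces and none of the targets $\theta_{A_s}$. With homoscedastic errors and strictly increasing standard errors, the table is a maximal invariant of $(X_M^\top X_M,X_M^\top Y)$ under these changes. To see this, orthonormalize the controls to get $q_1,\ldots,q_k$, with signs chosen so that $c_s:=q_s^\top X_0>0$. Then
\[
\sigma_{A_s}^{-2}=\|X_0\|^2-\sum_{i\le s}c_i^2,\qquad\sigma_{A_s}^{-2}\hat\theta_{A_s}=X_0^\top Y-\sum_{i\le s}c_i\,q_i^\top Y,
\]
so the table determines all the inner products that remain. Table rules are therefore exactly the functions of $(X_M^\top X_M,X_M^\top Y)$ that do not depend on how the nested models are parametrized.

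\subsection{How to Order the Controls}
Assume homoscedastic errors. For a nonempty model $A$, let $R_A$ be the correlation matrix of the estimated coefficients of its controls. Let $\rho_j$ be the correlation, in the selected model $M$, between $\hat\theta_M$ and the estimated coefficient of control $j$. Two simple orderings come with guarantees, and by Theorem~\ref{thm:valid} one may use the better of the two.

The first guarantee compares $W$ with rules that see the entire Gram matrix of the selected model.

\begin{thm}\label{thm:gram}
There is a sharp factor $\gamma$ with the following property. Let $1\le k\le d/4$, and let the selected model have any positive definite Gram matrix $G$. Enter the controls in decreasing order of $|\rho_j|$, let $\Omega$ be the table covariance, and let $\kappa$ be the condition number of $R_M$. Then there exist a design with $d$ controls and homoscedastic errors, and a family $\cP$ of models with Gram matrix $G$, such that every valid procedure satisfies
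\[
\cL\ge\gamma\,\kappa^{-1/2}\,W(\Omega).
\]
\end{thm}

The second guarantee refers to the design at hand. Let $K(M)$ be the $1-\alpha$ quantile of $\max_{A\subseteq M}|\hat\theta_A-\theta_A|/\sigma_A$. This is the PoSI constant that would apply if the selected controls had been the only candidates from the start.

\begin{thm}\label{thm:oracle}
Let the errors be homoscedastic and let $M$ be nonempty. Build the path backwards from $M$, deleting at each step the control whose removal lowers the standard error of $\hat\theta$ the least. Put $\Gamma:=\max_{1\le s\le k}\|R_{A_s}\|_{op}$. Then
\[
W(\Omega)\le C_\alpha\,\Gamma\,\log^2(2d)\,K(M)\,\sigma_M.
\]
Moreover, $\Gamma\le1/\lambda$, where $\lambda$ is the smallest eigenvalue of $X_M^\top X_M$ after the columns are scaled to unit length.
\end{thm}

The proofs are in Appendices~\ref{app:gram} and~\ref{app:oracle}. By Theorem~\ref{thm:oracle}, when $\Gamma$ is bounded, having looked at the unselected covariates costs at most a factor of order $\log^2(2d)$, however collinear they are.

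Some dependence on collinearity inside $M$ is unavoidable. Suppose all correlations among the $k+1$ estimated coefficients equal $1/2$. Then $K(M)=O(\sqrt{\log(2k)})$ by \citet[Section 6.1]{Berk13}. On the other hand, \eqref{eq:gramlower} below shows that, for $k\le d/4$, any valid rule based on $(X_M^\top X_M,X_M^\top Y)$ needs a multiplier of order $\sqrt{k\log(d/k)}$.

\section{Random Covariates under Independence}\label{sec:random}
We now move to the assumption-lean setting of \citet{KBBC19}. Let $(X_i,Y_i)\in\R^{d+1}\times\R$, $1\le i\le n$, be independent but not necessarily identically distributed. Put $\hat\Sigma:=n^{-1}\sum_iX_iX_i^\top$ and $\Sigma:=\E\hat\Sigma$. Let $\beta_A$ minimize $\sum_i\E(Y_i-X_{i,A}^\top\beta)^2$, let $\hat\beta_A$ be the least squares estimator, and let $\theta_A,\hat\theta_A$ be their coordinates for covariate $0$. Define
\[
\tau_A^2:=(\Sigma_A^{-1})_{00},\qquad\psi_{A,i}:=(\e_0^\top\Sigma_A^{-1}X_{i,A})(Y_i-X_{i,A}^\top\beta_A).
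\]
Let $\hat\psi_{A,i}$ be the same expression with $\hat\Sigma_A$ and $\hat\beta_A$. For a path $A_0\subset\cdots\subset A_m=M$, the sandwich estimate of the table covariance is $\hat\Omega_{st}:=n^{-2}\sum_i\hat\psi_{A_s,i}\hat\psi_{A_t,i}$. Put $\hat\sigma^2:=\hat\Omega_{mm}$.

We add a penalty to~\eqref{eq:dual} to absorb the errors of linearization and variance estimation. Set
\[
r_0:=z,\qquad r_s:=\sqrt{2s}\,\big(1+\sqrt{\log d}\big)\quad(s\ge1),\qquad\delta_s:=\sqrt{\frac{\log(n^{s+1}d^s)}{n}},\qquad\eta_s:=\delta_s\log^2n,
\]
and define
\begin{equation}\label{eq:What}
\hat W:=\min_{\text{decompositions of }\e_m}\ \sum_{s=0}^mr_s\Big(\|x^{(s)}\|_{\hat\Omega}+\eta_s\hat\sigma\|x^{(s)}\|_1\Big).
\end{equation}
This is a second-order cone program whose size depends only on $m$.

\begin{thm}\label{thm:random}
Let $n\to\infty$, $d\to\infty$ and $1\le k\le d$, with $k\log(nd)\log^4n=o(n)$. Suppose there is a constant $\mathfrak K$ such that, for all $i$, all $a\in\R^{d+1}$ and all $|A|\le k$, the matrix $\Sigma_A$ is invertible and
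\[
\|a^\top X_i\|_{\psi_2}\le\mathfrak K\|a\|_\Sigma,\qquad\|Y_i\|_{\psi_2}\le\mathfrak K,\qquad\frac1n\sum_{j=1}^n\E\psi_{A,j}^2\ge\frac{\tau_A^2}{\mathfrak K^2},
\]
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Then, with probability at least $1-\alpha-o(1)$, we have $|\hat\theta_M-\theta_M|\le\hat W$ for all $|M|\le k$ and all paths ending in $M$.
\end{thm}

The proof is in Appendix~\ref{app:random}. It uses neither a bootstrap nor a joint normal approximation. For comparison, the normal approximation bound in \citet[Section 4.2]{KBBC19} vanishes when $k\log(ed/k)=o(n^{1/7})$, although that paper allows heavier tails.

The trivial decomposition gives $\hat W\le(1+\eta_m)r_m\hat\sigma$. Also, by~\eqref{eq:dual}, $\hat W$ is within a factor $1+\eta_m\hat\sigma\{(m+1)/\lambda_{\min}(\hat\Omega)\}^{1/2}$ of the closed form~\eqref{eq:W}, computed from $\hat\Omega$ with $r_s^2$ in place of $h_s$. We do not claim a lower bound for random covariates.

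\section{Summary and Final Word}\label{sec:summary}
We have shown that inference valid under arbitrary variable selection can be carried out from one table of nested regressions. In the Gaussian model with fixed covariates and a prespecified coefficient, the worst-case price of selection given a nonsingular table is the concave majorant functional~\eqref{eq:W}, with the exact constant when $k=o(d)$.

Three questions remain open. When $k$ is proportional to $d$, we determine the price only up to a constant, and only for $k\le d/4$. When the covariate of interest is also selected, the intervals are valid, but we have not shown that their constant is sharp. Finally, for badly conditioned models Theorem~\ref{thm:gram} leaves room for a rule that exploits the parametrization of the controls, and we do not know how much such a rule can gain.

\appendix
\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
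Throughout, $1\le k\le d/4$. Finite products and minima of sharp factors are sharp factors.

We first divide the controls into $k$ groups. Let
\[
\omega_s:=\int_{s-1}^s\frac{dx}{x\log^2(ek/x)},\qquad d_s:=2+\lfloor(d-2k)\omega_s\rfloor\qquad(1\le s\le k).
\]
Since $\sum_s\omega_s=1$, we have $\sum_sd_s\le d$. Let $m_s$ be the expected maximum of $d_s$ independent standard normal variables, and let $m_*:=\min_sm_s$.

\begin{lem}\label{lem:groups}
We have $m_*\ge1/\sqrt\pi$, and $m_*\to\infty$ as $d/k\to\infty$. There is a sharp factor $\gamma_0$ such that
\[
z\ge\gamma_0\sqrt{h_0}\qquad\text{and}\qquad m_1+\cdots+m_s\ge\gamma_0\sqrt{sh_s}\quad(1\le s\le k).
\]
\end{lem}
\begin{proof}
Restricting the integral to $[s-\frac12,s]$ gives $\omega_s\ge\{2s\log^2(2ek/s)\}^{-1}$. Hence, with $x=d/s\ge4$,
\[
d_s\ge\max\Big\{2,\ \frac{x}{4\log^2(ex)}\Big\}.
\]
The expected maximum of $N$ independent standard normals increases in $N$, equals $1/\sqrt\pi$ at $N=2$, and is asymptotic to $\sqrt{2\log N}$. This proves the claims about $m_*$. It also gives $m_i\ge\gamma\sqrt{2\log(d/i)}\ge\gamma\sqrt{2\log(d/s)}$ for $i\le s$, with a sharp factor $\gamma$.

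By Gaussian concentration, $\sqrt{h_s}\le\sqrt{s+1}+\sqrt{2\log(1/p_s)}$. For $s\ge1$,
\[
\log(1/p_s)=s\log(d/s)+s\log(2e)+\log\{(2+\log d)/\alpha\}.
\]
Since $s\log(d/s)\ge\log d$ for $1\le s\le d/4$, it follows that $\gamma'\sqrt{h_s}\le\sqrt{2s\log(d/s)}$ for a sharp factor $\gamma'$. Finally, $z/\sqrt{h_0}$ is a sharp factor, because $\alpha/2\le p_0\le\alpha$ and $p_0\to\alpha$. Take $\gamma_0:=\min\{\gamma\gamma',z/\sqrt{h_0}\}$.
\end{proof}

The next lemma builds a design that contains many copies of a given regression.

\begin{lem}\label{lem:copies}
Let $G$ and $V$ be positive definite of order $k+1$. Let $D=\mathrm{diag}(0,D_1,\ldots,D_k)$, with all $D_s>0$ and $V-D$ positive definite. Put
\[
b:=G^{-1}\e_0,\qquad y_0:=\|b\|_{V-D},\qquad y_s:=|b_s|\sqrt{D_s}\quad(1\le s\le k).
\]
There exist a design with $d$ controls, a diagonal $\Lambda$, and a family $\cP$ of models with ordered controls, each satisfying $X_M^\top X_M=G$ and $X_M^\top\Lambda X_M=V$, such that every valid procedure has
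\[
\cL\ge\gamma_1\Big(zy_0+\sum_{s=1}^ky_sm_s\Big).
\]
Here $\gamma_1$ is a sharp factor. If $V=G$, then $\Lambda$ is the identity.
\end{lem}
\begin{proof}
\emph{The design.} Use covariate $0$ and controls $(s,j)$, for $1\le s\le k$ and $1\le j\le d_s$. Let $E$ be the matrix whose row $0$ is $\e_0^\top$ and whose row $(s,j)$ is $\e_s^\top$. Let $D^+$ be diagonal, with entry $0$ at covariate $0$ and entry $D_s$ at $(s,j)$. Choose $t>0$ with $G-tD$ positive definite, taking $t=1$ if $V=G$. Define
\[
G^+:=E(G-tD)E^\top+tD^+,\qquad V^+:=E(V-D)E^\top+D^+.
\]
Both are positive definite, since $D^+x=0$ and $E^\top x=0$ force $x=0$. Append identity blocks so that both have order $d+1$. Choose an orthogonal $O$ that makes
\[
\Lambda:=O(G^+)^{-1/2}V^+(G^+)^{-1/2}O^\top
\]
diagonal, and let $X:=O(G^+)^{1/2}$. Then $X^\top X=G^+$ and $X^\top\Lambda X=V^+$.

Let $\cP$ consist of the models $M=\{(1,j_1),\ldots,(k,j_k)\}$, with the controls in this order. Each has Gram matrix $G$ and score covariance $V$. By the form of $V^+$, the errors $\xi_M:=\hat\theta_M-\theta_M=b^\top X_M^\top\varepsilon$ are jointly distributed as
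\begin{equation}\label{eq:xi}
y_0g_0+\sum_{s=1}^ky_sg_{s,j_s},
\end{equation}
where all the $g$'s are independent standard normals. Their common variance is $\sigma^2:=\sum_{s=0}^ky_s^2$.

\emph{Reduction to equal, centered intervals.} We may assume $\cL<\infty$. For $w\in[0,\infty)^{\cP}$, let $F(w):=\P(|\xi_M|\le w_M\text{ for all }M\in\cP)$. The constraints define a convex set in $(g,w)$, so $F$ is log-concave, being a marginal of a log-concave function \citep{Prekopa73}. It is also invariant under permutations within the groups, and these act transitively on $\cP$. Averaging over them gives $F(w)\le F(\bar w\mathbf 1)$, where $\bar w$ is the average of the $w_M$.

Give $\mu$ the prior $N(0,N\Lambda)$. Given $Y$, the vector $(\theta_M)_{M\in\cP}$ is a shift of $(1+1/N)^{-1/2}(\xi_M)_{M\in\cP}$ in distribution. A centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates \citep{Anderson55}. So, whatever $Y$ is, the posterior probability of simultaneous coverage is at most $F(\sqrt{1+1/N}\,\cL\mathbf 1)$. Integrating over $Y$ and letting $N\to\infty$ yields
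\begin{equation}\label{eq:quantile}
\P\Big(\max_{M\in\cP}|\xi_M|\le\cL\Big)\ge1-\alpha.
\end{equation}

\emph{The size of the maximum.} Let $S:=\sum_{s\ge1}y_s\max_j\{\mathrm{sign}(g_0)g_{s,j}\}$. By~\eqref{eq:xi}, $\max_M|\xi_M|\ge y_0|g_0|+S$. The variable $S$ is independent of $g_0$ and has mean $\bar m:=\sum_{s\ge1}y_sm_s$. A maximum of standard normals has variance at most one, so
\[
\mathrm{Var}(S)\le\sum_{s\ge1}y_s^2\le\min\{\sigma^2,(\bar m/m_*)^2\}.
\]
By~\eqref{eq:quantile}, $\cL\ge z\sigma$ and $\P(S\le\cL)\ge1/2$. Chebyshev's inequality then gives $\cL\ge\bar m-\sqrt2\sigma$. Hence, in all cases,
\[
zy_0+\bar m\le(2+\sqrt2/z)\,\cL.
\]
Now let $d/k\to\infty$, so that $\epsilon:=m_*^{-1/2}\to0$. Chebyshev's inequality gives $\P(S\ge(1-\epsilon)\bar m)\ge1-\epsilon^2$. Define $z'$ by $\P(|g_0|\ge z')=\alpha/(1-2\epsilon^2)$. By independence, $\max_M|\xi_M|\ge z'y_0+(1-\epsilon)\bar m$ with probability greater than $\alpha$. So $\cL\ge z'y_0+(1-\epsilon)\bar m$ by~\eqref{eq:quantile}. Since $z'\to z$, the lemma follows.
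\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Put $h_s^-:=z^2+m_1^2+\cdots+m_s^2$. Lemma~\ref{lem:groups} and the Cauchy--Schwarz inequality give $h_s^-\ge\gamma_0^2h_s$ for $0\le s\le k$. By~\eqref{eq:dual}, $W_{h^-}(\Omega)\ge\gamma_0W(\Omega)$. Form the majorant $\bar v$ with the abscissae $h_s^-$, and let $\bar y_s:=(\bar v_s-\bar v_{s-1})^{1/2}$. Then $\sum_{s=0}^k\bar y_s^2=\sigma^2$ and
\begin{equation}\label{eq:target}
z\bar y_0+\sum_{s=1}^k\bar y_sm_s=W_{h^-}(\Omega)\ge\gamma_0W(\Omega).
\end{equation}

Let $\Omega=LL^\top$ be the Cholesky factorization, and let $a:=(L_{k1},\ldots,L_{kk})^\top$. For $1\le s\le k$,
\[
\sum_{i\ge s}\bar y_i^2=\sigma^2-\bar v_{s-1}\le\sigma^2-v_{s-1}=\sum_{i\ge s}a_i^2.
\]
By Lemma~\ref{lem:tri}, $(\bar y_1,\ldots,\bar y_k)^\top=\bar C^\top a$ for a lower triangular contraction $\bar C$. This matrix is a limit of invertible lower triangular matrices $C$ with $\|C\|_{op}<1$. For such a $C$, put $y_s:=|(C^\top a)_s|$ for $s\ge1$, and $y_0:=(\sigma^2-\sum_{s\ge1}y_s^2)^{1/2}$. By~\eqref{eq:target} and continuity, we can choose $C$ so that
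\begin{equation}\label{eq:target2}
zy_0+\sum_{s=1}^ky_sm_s\ge(1-1/d)\gamma_0W(\Omega).
\end{equation}

\emph{The score covariance.} Fix a vector $\nu$ with $0<\nu_0<\cdots<\nu_k$. If $\Omega$ has the homoscedastic form, take $\nu_s:=\Omega_{ss}$. Let $H$ be the matrix of order $k+1$ whose column $0$ is $L^{-1}\nu$ and whose other columns form the block $\binom{0}{C}$. It is lower triangular and invertible. Put
\[
V:=(H^\top H)^{-1},\qquad D:=\mathrm{diag}(0,1,\ldots,1),\qquad B:=LH.
\]
We have $H(V-D)H^\top=I-\mathrm{diag}(0,CC^\top)$, so $V-D$ is positive definite. The matrix $B$ is lower triangular and invertible, and $BVB^\top=\Omega$. Its column $0$ is $\nu$, and its last row is $(\nu_k,a^\top C)$.

\emph{The Gram matrix.} We choose $G$ so that $B$ maps the scores to the table. Let $B_s$ be row $s$ of $B$, with $B_{-1}:=0$ and $\nu_{-1}:=0$. Let $U$ have the rows
\[
U_s:=(B_s-B_{s-1})/\sqrt{\nu_s-\nu_{s-1}},
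\]
and put $G:=U^{-1}U^{-\top}$. The matrix $U$ is lower triangular and invertible, with $U_{s0}=\sqrt{\nu_s-\nu_{s-1}}$. By triangularity, the inverse of the leading block of $G$ on $\{0,\ldots,s\}$, padded with zeros, equals $\sum_{i\le s}U_i^\top U_i$. Its row $0$ is
\[
\sum_{i\le s}U_{i0}U_i=\sum_{i\le s}(B_i-B_{i-1})=B_s.
\]
So in any model with Gram matrix $G$, the vector of nested estimates is $BX_M^\top Y$. If the score covariance is $V$, the table covariance is $BVB^\top=\Omega$.

Apply Lemma~\ref{lem:copies} to $G$, $V$ and $D$. Here $b=B_k^\top$ and $b^\top Vb=\sigma^2$, so the numbers $y_s$ of that lemma are those in~\eqref{eq:target2}. This proves the theorem with $\gamma=(1-1/d)\gamma_0\gamma_1$.

If $\Omega$ has the homoscedastic form, then $L_{si}=\sqrt{\nu_i-\nu_{i-1}}$ for $i\le s$. Hence $B_s-B_{s-1}$ is $\sqrt{\nu_s-\nu_{s-1}}$ times row $s$ of $H$. So $U=H$ and $G=V$, and $\Lambda$ is the identity.
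\end{proof}

\section{Proof of Theorem~\ref{thm:gram}}\label{app:gram}
Label the controls so that $|\rho_1|\ge\cdots\ge|\rho_k|$. Put $\Theta:=G^{-1}$ and $\sigma^2:=\Theta_{00}$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $R_M$.

For the lower bound, let $t:=(1-1/d)^2/\lambda_+$ and $D_s:=t/\Theta_{ss}$. Then $\|D^{1/2}\Theta D^{1/2}\|_{op}=t\lambda_+<1$, so $G-D$ is positive definite. Lemma~\ref{lem:copies} with $V=G$ gives
\begin{equation}\label{eq:gramlower}
\cL\ge\gamma_1\Big(zy_0+\sum_{s=1}^ky_sm_s\Big),\qquad y_s=(1-1/d)\,\frac{\sigma|\rho_s|}{\sqrt{\lambda_+}}\quad(s\ge1),\qquad\sum_{s=0}^ky_s^2=\sigma^2.
\end{equation}

For the upper bound, let $J:=\{s,\ldots,k\}$. The Schur complement formula gives
\[
\sigma^2-v_{s-1}=\Theta_{0J}\Theta_{JJ}^{-1}\Theta_{J0}\le\frac{\sigma^2}{\lambda_-}\sum_{i\ge s}\rho_i^2.
\]
Apply Corollary~\ref{cor:bound} to the sequence $\sigma|\rho_s|/\sqrt{\lambda_-}$. Lemma~\ref{lem:groups} and summation by parts then yield
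\[
\gamma_0W(\Omega)\le z\sigma+\frac{\sqrt\kappa}{1-1/d}\sum_{s=1}^ky_sm_s.
\]
Finally, $\sigma\le\sum_{s=0}^ky_s\le y_0+m_*^{-1}\sum_{s\ge1}y_sm_s$ and $\kappa\ge1$. Hence
\[
\gamma_0W(\Omega)\le\sqrt\kappa\ \frac{1+z/m_*}{1-1/d}\Big(zy_0+\sum_{s=1}^ky_sm_s\Big).
\]
Since $(1+z/m_*)^{-1}$ is a sharp factor, \eqref{eq:gramlower} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
Let $T:=\max_{A\subseteq M}|\hat\theta_A-\theta_A|/\sigma_A$. It is a $1$-Lipschitz function of $\varepsilon\sim N(0,I_n)$ with median at most $K(M)$, and $K(M)\ge z$. Gaussian concentration therefore gives $(\E T^2)^{1/2}\le C_\alpha K(M)$.

Fix $s\ge1$. Let $u_0,u_1,\ldots,u_s$ be the columns of $X_{A_s}(X_{A_s}^\top X_{A_s})^{-1}$, scaled to unit length. Change the signs of $u_1,\ldots,u_s$ so that $\langle u_0,u_j\rangle\ge0$, and put $\varrho:=\min_{j\ge1}\langle u_0,u_j\rangle$. For $J\subseteq\{1,\ldots,s\}$, let $\Pi_J$ project on the span of $\{u_j:j\in J\}$. Identifying $J$ with the corresponding controls, we have
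\begin{equation}\label{eq:delete}
\ell_{A_s\setminus J}=\sigma_{A_s}(u_0-\Pi_Ju_0).
\end{equation}
Indeed, the right side lies in the column space of $X_{A_s}$ and is orthogonal to $u_j$ for $j\in J$, so it lies in the span of the retained columns. Its inner products with those columns are the same as for $\ell_{A_s}$.

Identity~\eqref{eq:delete} has two consequences. First, by the choice of the deleted control,
\[
v_s-v_{s-1}=\varrho^2\sigma_{A_s}^2\le\varrho^2\sigma_M^2.
\]
Second, $|\langle u_0-\Pi_Ju_0,\varepsilon\rangle|\le T$ for every $J$, and hence $|\langle u_0,\Pi_J\varepsilon\rangle|\le2T$.

Let $p=\sum_{j\ge1}x_ju_j$, with $x_j\ge0$, be the projection of $\varepsilon$ on the cone generated by $u_1,\ldots,u_s$. Then $p=\Pi_J\varepsilon$ for $J=\{j:x_j>0\}$, so
\[
\varrho\|x\|_1\le\langle u_0,p\rangle\le2T.
\]
Put $g_j:=\langle u_j,\varepsilon\rangle$ for $1\le j\le s$, and let $g_+$ be the vector of positive parts. The vector $f:=\sum_j(g_j)_+u_j$ lies in the cone and has norm at most $\sqrt\Gamma\|g_+\|$. So $\|g_+\|^2=\langle f,\varepsilon\rangle\le\langle f,p\rangle\le\sqrt\Gamma\|g_+\|\|p\|$. Also $\|p\|^2=g^\top x\le\|g\|_\infty\|x\|_1$. Combining these bounds,
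\[
\varrho\|g_+\|^2\le2\Gamma\,T\,\|g\|_\infty.
\]
Take expectations, using $\E\|g_+\|^2=s/2$ and $\E\|g\|_\infty^2\le C\log(2s)$. This gives
\[
\sqrt{v_s-v_{s-1}}\le y_s:=C_\alpha\,\Gamma\,K(M)\,\sigma_M\sqrt{\log(2k)}\,/s.
\]
By~\eqref{eq:levels}, $h_0\le C_\alpha$ and $h_s\le C_\alpha s\log(2d)$ for $s\ge1$. Corollary~\ref{cor:bound} and the identity $\sum_ss(y_s-y_{s+1})=\sum_sy_s$ now give
\[
W(\Omega)\le C_\alpha\sigma_M+C_\alpha\sqrt{\log(2d)}\sum_{s=1}^ky_s\le C_\alpha\,\Gamma\log^2(2d)\,K(M)\,\sigma_M,
\]
where we used $\Gamma\ge1$ and $K(M)\ge z$.

For the last claim, scale the columns to unit length. For $A\subseteq M$, the matrix $(X_A^\top X_A)^{-1}$ has norm at most $1/\lambda$ and diagonal entries at least one. Hence $\|R_A\|_{op}\le1/\lambda$.\qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
Constants $C$ depend only on $\mathfrak K$ and $\alpha$, and $n$ is large. Let $T:=C_0\log n$ for a sufficiently large constant $C_0$. By hypothesis $T\delta_k\to0$. For an array $f=(f_1,\ldots,f_n)$, write $\bar f$ for its average, $\|f\|_n^2:=n^{-1}\sum_if_i^2$ and $\|f\|_*^2:=\E\|f\|_n^2$. Put
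\[
u_{A,i}:=\e_0^\top\Sigma_A^{-1}X_{i,A}/\tau_A,\qquad\varepsilon_{A,i}:=Y_i-X_{i,A}^\top\beta_A,
\]
so that $\psi_A=\tau_Au_A\varepsilon_A$ and $\E\bar\psi_A=0$. Define $\hat u_A,\hat\varepsilon_A$ with $\hat\Sigma_A,\hat\beta_A$ and the same $\tau_A$. Since $\|\beta_A\|_{\Sigma_A}\le\|Y\|_*$, both $u_{A,i}$ and $\varepsilon_{A,i}$ have sub-Gaussian norm at most $C$. Note that $\tau_A$ is nondecreasing in $A$. For a path, let $\Omega_{st}:=n^{-2}\sum_i\E\psi_{A_s,i}\psi_{A_t,i}$.

\paragraph{Step 1: single models.} Let $\mathcal D_A:=\|\Sigma_A^{-1/2}\hat\Sigma_A\Sigma_A^{-1/2}-I\|_{op}$ and $S_A:=n^{-1}\Sigma_A^{-1/2}\sum_iX_{i,A}\varepsilon_{A,i}$. With probability tending to one, for all $s\le k$ and $|A|=s$,
\begin{equation}\label{eq:single}
\mathcal D_A+\|S_A\|+\|(|u_A|-\sqrt T)_+\|_n+\|(|\varepsilon_A|-\sqrt T)_+\|_n\le C\delta_s.
\end{equation}
For the first two terms, use Bernstein's inequality for sub-exponential variables on a $1/4$-net of the unit sphere, which has at most $9^{s+1}$ points. For the last term, $\E\exp\{(|\varepsilon_{A,i}|-\sqrt T)_+^2/C\}\le1+1/n$, so Markov's inequality bounds $\sum_i(|\varepsilon_{A,i}|-\sqrt T)_+^2$ by $C(1+t)$ with probability at least $1-e^{-t}$. The third term is handled in the same way. For large $C$, each $A$ fails~\eqref{eq:single} with probability at most $e^{-2n\delta_s^2}$, and $\sum_sd^se^{-2n\delta_s^2}\to0$.

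Theorem 2.1 of \citet{KBBC19} states that, when $\mathcal D_A<1$,
\[
\|\hat\beta_A-\beta_A\|_{\Sigma_A}\le\frac{\|S_A\|}{1-\mathcal D_A},\qquad\|\hat\beta_A-\beta_A-\Sigma_A^{-1/2}S_A\|_{\Sigma_A}\le\frac{\mathcal D_A\|S_A\|}{1-\mathcal D_A}.
\]
A direct computation gives $\|\hat u_A-u_A\|_n^2\le\mathcal D_A^2/(1-\mathcal D_A)$. So on the event~\eqref{eq:single},
\begin{equation}\label{eq:remainder}
|\hat\theta_A-\theta_A-\bar\psi_A|\le C\tau_A\delta_s^2,\qquad\|\hat u_A-u_A\|_n+\|\hat\varepsilon_A-\varepsilon_A\|_n\le C\delta_s.
\end{equation}
Expand $\hat u_A\hat\varepsilon_A-u_A\varepsilon_A$, and bound each of $|u_A|$ and $|\varepsilon_A|$ by $\sqrt T$ plus its excess over $\sqrt T$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
|\hat\psi_A-\psi_A|/\tau_A\le g_A+g_A',\qquad\|g_A\|_n\le C\sqrt T\delta_s,\qquad\overline{g'_A}\le C\delta_s^2,
\end{equation}
for nonnegative arrays $g_A$ and $g'_A$.

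\paragraph{Step 2: the sandwich is not too small.} Fix a path $A_0\subset\cdots\subset A_s$ and put $\tau:=\tau_{A_s}$. For $x\in\R^{s+1}$ with $\|x\|_1=1$, let $f^x:=\sum_jx_j\psi_{A_j}/\tau$, and define $\hat f^x$ likewise. Each $f_i^x$ has sub-exponential norm at most $C$. Let $\phi(y):=\min\{|y|,T\}$, so that $\|f^x\|_*\le\|\phi(f^x)\|_*+C/n$.

For independent variables $0\le U_i\le T^2$ whose average has mean $\upsilon$, the Chernoff bound gives $\P(\bar U<\upsilon-T\sqrt{2\upsilon t/n})\le e^{-t}$. Hence, with probability at least $1-e^{-t}$,
\[
\|\phi(f^x)\|_n\ge\|\phi(f^x)\|_*-T\sqrt{2t/n}.
\]
Take $t=Cn\delta_s^2$. Use a union bound over $s$, over the at most $d^s$ paths, and over an $n^{-2}$-net of the $\ell_1$ unit sphere with at most $(3n^2)^{s+1}$ points. On~\eqref{eq:single} we have $|\psi_{A_j,i}|/\tau\le C(T+n\delta_s^2)\le n$, so the bound extends from the net to the sphere. Thus, with probability tending to one, $\|f^x\|_*\le\|\phi(f^x)\|_n+CT\delta_s$ for all paths and all $\|x\|_1=1$.

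The function $\phi$ is subadditive, and $\phi(y)\le\min\{|y|,\sqrt{T|y|}\}$. By~\eqref{eq:split},
\[
\phi(f^x)\le|\hat f^x|+\sum_j|x_j|g_{A_j}+\Big(T\sum_j|x_j|g'_{A_j}\Big)^{1/2}.
\]
Therefore $\|\phi(f^x)\|_n\le\|\hat f^x\|_n+C\sqrt T\delta_s$. By homogeneity, for all paths and all $x\in\R_s$,
\begin{equation}\label{eq:sandwich}
\|x\|_\Omega\le\|x\|_{\hat\Omega}+CT\delta_s\tau_{A_s}\|x\|_1/\sqrt n.
\end{equation}

\paragraph{Step 3: the linear terms.} Let $\bar\psi:=(\bar\psi_{A_0},\ldots,\bar\psi_{A_s})^\top$ and $\|x\|_1=1$. We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM13}. If independent variables $f_i$ satisfy $\sum_i\E|f_i|^q\le\frac{q!}2vT^{q-2}$ for all integers $q\ge2$, then $\sum_i(f_i-\E f_i)$ exceeds $\sqrt{2vt}+Tt$ with probability at most $e^{-t}$.

Splitting at $T$ gives $\E|f_i^x|^q\le T^{q-2}\E(f_i^x)^2+q!\,C^qn^{-2}$. So the condition holds for $f^x$ with $v=n\|f^x\|_*^2+1$. For $s\ge1$, take $t_s:=s(\log d+\sqrt{\log d})\le2n\delta_s^2$. Then for every fixed $x$,
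\[
\P\big(x^\top\bar\psi>\sqrt{2t_s}\,N(x)\big)\le e^{-t_s},\qquad N(x):=\|x\|_\Omega+CT\delta_s\tau_{A_s}\|x\|_1/\sqrt n.
\]
The unit sphere of the norm $N$ has a $(1/\log d)$-net with at most $(3\log d)^{2s}$ points. Since $d\to\infty$,
\[
\sum_{s\ge1}d^s(3\log d)^{2s}e^{-t_s}\to0,\qquad\text{and eventually}\quad\frac{\sqrt{2t_s}}{1-1/\log d}\le r_s\text{ for all }s\ge1.
\]
So, with probability tending to one, for all paths and all $s\ge1$,
\begin{equation}\label{eq:linear}
|x^\top\bar\psi|\le r_sN(x)\qquad(x\in\R_s).
\end{equation}

For $s=0$ there is a single model. The variables $\psi_{\emptyset,i}/\tau_\emptyset$ have bounded third moments and means that sum to zero. Their average variance is at most their average second moment, which is at least $\mathfrak K^{-2}$. Along any subsequence on which the average variance converges, apply Chebyshev's inequality if the limit is zero and Lyapunov's theorem otherwise. This gives $\P(|\bar\psi_\emptyset|\le z\sqrt{\Omega_{00}})\ge1-\alpha-o(1)$. Hence~\eqref{eq:linear} also holds for $s=0$ with this probability.

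\paragraph{Step 4: conclusion.} Work on the intersection of the events above, which has probability at least $1-\alpha-o(1)$. Fix a path ending in $M$, with $|M|=m\le k$. Taking $x=\e_m$ in~\eqref{eq:sandwich} and using the lower bound on $\|\psi_M\|_*$, we get $\tau_M/\sqrt n\le C\hat\sigma$. Since $CT\le\frac12\log^2n$ for large $n$, \eqref{eq:sandwich} and~\eqref{eq:linear} give
\[
|x^\top\bar\psi|\le r_s\big(\|x\|_{\hat\Omega}+\tfrac12\eta_s\hat\sigma\|x\|_1\big)\qquad(0\le s\le m,\ x\in\R_s).
\]
Sum this over a decomposition attaining the minimum in~\eqref{eq:What}. Its last vector has $x_m^{(m)}=1$, so $\|x^{(m)}\|_1\ge1$ and
\[
|\bar\psi_M|\le\hat W-\tfrac12r_m\eta_m\hat\sigma.
\]
Finally, $n\delta_m^2\le Cr_m^2\log n$. So by~\eqref{eq:remainder},
\[
|\hat\theta_M-\theta_M-\bar\psi_M|\le C\hat\sigma\sqrt n\,\delta_m^2\le C\hat\sigma\delta_mr_m\sqrt{\log n}\le\tfrac12r_m\eta_m\hat\sigma.
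\]
Adding the last two displays proves the theorem.\qed

\end{document}
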